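# Small degenerate simplices can make the simplex method count in binary

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mizuno, Sukegawa, and Deza exhibited two linear optimization instances with $\{0,1,2\}$-valued data, one over a simplex and one over a single point. In dimension $m\ge2$, the simplex method started from the slack basis, with Dantzig's rule and ties broken by smallest index, takes $2^{m-1}+1$ and $2^m-1$ iterations on them. We give one short, self-contained proof for both instances. A single identity yields the reduced costs, and their signs spell a binary number that each degenerate pivot increases by one. The exact sequences of bases follow as well.

**Keywords:** Linear optimization, Dantzig's rule, degeneracy, binary counter

## 1 Introduction

The cubes of Klee and Minty [6] force the simplex method through exponentially many vertices. Under degeneracy, the method can be just as slow while hardly moving. Mizuno, Sukegawa, and Deza [7] demonstrated this with two modifications of a cube of Kitahara and Mizuno [4, 5]. With smallest index tie-breaking, Dantzig's rule makes exponentially many pivots on these instances, yet visits only three vertices of the first and one of the second.

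The report [7] works out small dimensions and, for the general case, appeals to an adaptation of the analysis of Kitahara and Mizuno. That analysis, as outlined in [4], is an induction on the dimension. One follows the lower dimensional run, pivots in the new row, and argues that the run is then retraced backwards, keeping track of the reduced costs throughout. Another route for Klee-Minty cubes, found in the exercises of Vanderbei [10, Chapter 4], is to write a formula for every entry of the dictionary and verify that pivoting preserves its form.

The proof in this note needs no induction on the dimension, no backward run, and no update of a dictionary. We write the objective as a nested sum $\pm(v_m\pm(v_{m-1}\pm\cdots))$ of the nonbasic variables, up to a modification of the first variable and a constant in one instance. A degenerate pivot changes one sign of this expression, which amounts to adding 1 in binary. Degeneracy shortens the argument, because it identifies the leaving variable without any computation of ratios. Both instances are treated together, and no earlier result on them or on the cube is used.

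The ingredients have precedents. The partial sums used below are the usual coordinates of a Klee-Minty cube, and Rote [9, Section 2.2] records this change of variables for the cube of Kitahara and Mizuno. Describing a pivot on the cube as the flip of a block of bits is standard, see Gärtner, Henk, and Ziegler [3], and so is the link with the reflected Gray code. Murty [8] used the same triangular pattern of ones and twos to obtain exponential runs for linear complementarity problems. For least index rules on Klee-Minty instances, see Avis and Chvátal [1] and Disser and Mosis [2, Lemma 15]. The result itself is due to [7]; the contribution here is its short derivation.

## 2 The two degenerate instances

Let $m\ge2$. Both instances maximize $z=x_1+\dots+x_m$ over $\boldsymbol x\ge\mathbf 0$, subject to $m$ further inequalities. With slack variables $\boldsymbol y\ge\mathbf 0$, these constraints are

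$$
2x_1+y_1=2,\qquad 2\sum_{i=1}^{k-1}x_i+x_k+y_k=2\quad(k=2,\dots,m) \tag{$LO_1^*$}
$$

for the first instance, and

$$
2\sum_{i=1}^{k-1}x_i+x_k+y_k=0\quad(k=1,\dots,m) \tag{$LO_2^*$}
$$

for the second. The corresponding inequality forms, in the variables $\boldsymbol x$ alone, are called $(LO_1)$ and $(LO_2)$. We write $\boldsymbol e_1,\dots,\boldsymbol e_m$ for the unit vectors.

The simplex method is run as in [7]. It starts from the basis $\{y_1,\dots,y_m\}$, stops when no reduced cost is positive, and otherwise pivots by the following rule.

> A nonbasic variable of largest reduced cost enters, and the ratio test selects the leaving variable. Ties in either choice go to the smallest index, where $x_k$ and $y_k$ both have index $k$.

Every basis encountered will contain exactly one variable of each index, so the rule is unambiguous. The basis at *iteration* $r$ is the one reached after $r$ pivots.

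**Proposition 2.1** (Mizuno, Sukegawa, and Deza [7]). *Let $m\ge2$, and run the simplex method with the initial basis and the rule above.*

(i) *In $(LO_1)$ and $(LO_2)$, all constraint coefficients, right-hand sides, and costs belong to $\{0,1,2\}$.*

(ii) *The feasible region of $(LO_1)$ is an $m$-dimensional simplex, and $2m-1$ of the $2m$ inequalities are tight at its vertex $\boldsymbol e_1$. The feasible region of $(LO_2)$ is the point $\mathbf 0$, where all $2m$ inequalities are tight.*

(iii) *On $(LO_1^*)$, the method makes exactly $2^{m-1}+1$ pivots and visits exactly three vertices, namely $\mathbf 0$, $\boldsymbol e_1$, and $2\boldsymbol e_m$. Of these pivots, $2^{m-1}-1$ stay at $\boldsymbol e_1$.*

(iv) *On $(LO_2^*)$, the method makes exactly $2^m-1$ pivots, all at the vertex $\mathbf 0$.*

Item (iii) needs $m\ge2$, since a segment has only two vertices. The proof of item (iv) also covers $m=1$.

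## 3 Proof of Proposition 2.1

Item (i) is read off the data. For item (ii), note that when $\boldsymbol x\ge\mathbf 0$, the last constraint of either instance implies the preceding ones. In $(LO_1)$ it cuts out the simplex with vertices $\mathbf 0,\boldsymbol e_1,\dots,\boldsymbol e_{m-1},2\boldsymbol e_m$, and only $x_1\ge0$ is slack at $\boldsymbol e_1$. In $(LO_2)$ it forces $\boldsymbol x=\mathbf 0$, where every inequality is tight.

For items (iii) and (iv), set $a=1$ for $(LO_1^*)$ and $a=0$ for $(LO_2^*)$, and let

$$
s_k=x_1+\dots+x_k-a .
$$

Thus $z=a+s_m$. The first sum that we need is $s_a$, which is $s_0=0$ for $(LO_2^*)$ and $s_1=x_1-1=-y_1/2$ for $(LO_1^*)$. For $k>a$, the $k$-th equation of either instance reads

$$
x_k+y_k=-2s_{k-1}. \tag{1}
$$

This gives the identity on which the proof rests:

$$
s_k=s_{k-1}+x_k=-(s_{k-1}+y_k). \tag{2}
$$

Choose one variable $u_k$ from each pair $\{x_k,y_k\}$, and call the other one $v_k$. Solving the equations in order expresses each $u_k$ in terms of $v_1,\dots,v_k$ alone. Hence $\{u_1,\dots,u_m\}$ is a basis, which we call *complementary*.

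Put $\varepsilon_k=+1$ if $y_k$ is basic, and $\varepsilon_k=-1$ if $x_k$ is basic. Then (2) says that $s_k=\varepsilon_k(s_{k-1}+v_k)$ for $k>a$. Expanding $s_m$, we get

$$
z=a+c_{a+1}s_a+\sum_{k=a+1}^m c_kv_k,\qquad\text{where } c_k=\varepsilon_k\varepsilon_{k+1}\cdots\varepsilon_m . \tag{3}
$$

The *label* of the basis is the binary number spelled by the signs $c_m,\dots,c_{a+1}$, with $+$ read as 0 and $-$ read as 1. The units digit comes from $c_{a+1}$. The label is 0 exactly when $y_{a+1},\dots,y_m$ are basic. It takes its largest value $2^{m-a}-1$ exactly when $y_{a+1},\dots,y_{m-1},x_m$ are basic.

As an illustration, here is the run on $(LO_1^*)$ for $m=3$.

| iteration | basis | objective $z$ | $c_3,c_2$ | label |
|:-:|:-:|:--|:-:|:-:|
| 0 | $y_1,y_2,y_3$ | $x_1+x_2+x_3$ | $+\,+$ | 0 |
| 1 | $x_1,y_2,y_3$ | $1-y_1/2+x_2+x_3$ | $+\,+$ | 0 |
| 2 | $x_1,x_2,y_3$ | $1+y_1/2-y_2+x_3$ | $+\,-$ | 1 |
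| 3 | $x_1,x_2,x_3$ | $1-y_1/2+y_2-y_3$ | $-\,+$ | 2 |
| 4 | $x_1,y_2,x_3$ | $1+y_1/2-x_2-y_3$ | $-\,-$ | 3 |
| 5 | $y_1,y_2,x_3$ | $2-x_1-x_2-y_3$ | $-\,-$ | 3 |

**Proposition 3.1.** *Consider a complementary basis with label $t$, and assume that it contains $x_1$ if $a=1$. Its basic solution is $(\boldsymbol x,\boldsymbol y)=(a\boldsymbol e_1,\mathbf 0)$. If $t<2^{m-a}-1$, the method exchanges $u_j$ and $v_j$ for some $j>a$, and the new basis has label $t+1$.*

*Proof.* The point $(a\boldsymbol e_1,\mathbf 0)$ satisfies the equations and its nonbasic coordinates vanish, so it is the basic solution.

If $t<2^{m-a}-1$, there is a smallest $j>a$ with $c_j=+1$. By (3), the reduced cost of $v_k$ is $c_k=\pm1$ for $k>a$. When $a=1$, the remaining nonbasic variable $y_1$ has reduced cost $\pm1/2$. Hence $v_j$ enters.

The variables $u_1,\dots,u_{j-1}$ and the sum $s_{j-1}$ do not depend on $v_j$. By (1), the variable $u_j=-2s_{j-1}-v_j$ decreases as $v_j$ grows, and it is already 0. So it is the blocking variable of smallest index, and it leaves.

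The exchange negates $\varepsilon_j$ and no other $\varepsilon_k$. It therefore preserves $c_k$ for $k>j$, and turns

$$
(c_j,c_{j-1},\dots,c_{a+1})=(+,-,\dots,-)\quad\text{into}\quad(-,+,\dots,+).
$$

The final digits $01\cdots1$ of the label become $10\cdots0$, so the label increases by 1. $\square$

*Proof of item (iii).* Initially all reduced costs are 1, so $x_1$ enters. All ratios are 1, so $y_1$ leaves. This pivot moves from $\mathbf 0$ to $\boldsymbol e_1$, and the new basis has label 0.

By Proposition 3.1, the next $2^{m-1}-1$ pivots stay at $\boldsymbol e_1$ and lead to the largest label. The basis is then $\{x_1,y_2,\dots,y_{m-1},x_m\}$, and (3) becomes

$$
z=1+\frac{y_1}{2}-\sum_{k=2}^m v_k=2-x_1-\sum_{k=2}^m v_k. \tag{4}
$$

By the first expression, $y_1$ enters. As it grows, $x_2,\dots,x_{m-1}$ remain 0, so (1) gives $u_k=-2s_1=y_1$ for every $k\ge2$. Only $x_1=1-y_1/2$ decreases. It leaves when $y_1=2$, at the vertex $2\boldsymbol e_m$. The second expression in (4) is the new objective row, so the method stops. The number of pivots is $1+(2^{m-1}-1)+1$. $\square$

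*Proof of item (iv).* The initial basis has label 0. By Proposition 3.1, the method reaches the largest label after $2^m-1$ pivots, all at $\mathbf 0$. By (3), every reduced cost is then $-1$, so the method stops. $\square$

This completes the proof of Proposition 2.1. The labels also determine the intermediate bases. Together with the first and last bases found above, the next statement recovers the pivot sequences described in Propositions 3.1 and 3.2 of [7].

**Proposition 3.2.** *Fix one of the two instances, and let $L_m$ be the list of bases at iterations $a,a+1,\dots,a+2^{m-a}-1$ of the run in Proposition 2.1. For $m\ge3$, the first half of $L_m$ is $L_{m-1}$ with $y_m$ added to each basis. The second half is $L_{m-1}$ in reverse order with $x_m$ added to each basis.*

*Proof.* The basis at iteration $a+t$ has label $t$, and it contains $x_1$ if $a=1$. We have $\varepsilon_m=c_m$, and $\varepsilon_k=c_kc_{k+1}$ for $a<k<m$.

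In the first half, $c_m=+1$. So $y_m$ is basic, and the other $\varepsilon_k$ are those of the label $t$ in dimension $m-1$. Replacing $t$ by $2^{m-a}-1-t$ maps the first half onto the second in reverse order. It negates every $c_k$ with $k>a$, so it negates $\varepsilon_m$ and preserves all other $\varepsilon_k$. $\square$
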